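\documentclass[english]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\usepackage{natbib}

\newcommand\norm[1]{\Vert#1\Vert}
\newcommand\N{\mathbb{N}}
\newcommand\R{\mathbb{R}}
\newcommand\cI{\mathcal{I}}
\newcommand\cJ{\mathcal{J}}
\newcommand\cL{\mathcal{L}}
\newcommand\cF{\mathcal{F}}
\newcommand\cM{\mathcal{M}}
\newcommand\cN{\mathcal{N}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cl}{\operatorname{cl}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{A characterization of partial calmness via inverse R-regularity with applications to bilinear and generic linear lower level problems}
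\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Partial calmness of a bilevel optimization problem is usually derived from R-regularity of the lower level solution mapping. For linear lower level problems, R-regularity fails whenever the optimal vertex jumps. We show that, for smooth upper level objectives, the relevant error bound lives in the parameter space. Let the lower level feasible set be bounded and either fixed or nondegenerate. Then partial calmness holds for all $C^2$ objectives if and only if the critical regions of the lower level problem admit Lipschitzian error bounds on the faces of the upper level feasible set. It follows that problems with bilinear lower level objective, fixed polyhedral constraints, and smooth upper level objective are always partially calm. Among convex semialgebraic lower level problems whose cost vector is chosen by the leader, only linear programs behave in this way. Finally, we prove that almost every constant perturbation of an arbitrary smooth family of linear lower level problems yields partial calmness for all smooth objectives simultaneously.
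\end{abstract}

\noindent\textbf{Keywords:} Bilevel optimization, Exact penalization, Partial calmness, RCPLD, R-regularity

\noindent\textbf{MSC:} 49J53, 90C30, 90C31, 90C33

\section{Introduction}\label{sec:intro}

The value function approach to bilevel optimization depends on the possibility of moving the lower level optimality gap into the objective. In this paper, we ask when this can be done for
\begin{equation}\label{eq:BPP}\tag{BPP}
	\min_{x,y}\{F(x,y)\,|\,x\in X,\,y\in S(x)\}
\end{equation}
where $S\colon\R^n\rightrightarrows\R^m$ is the solution mapping of the linear program
\begin{equation}\label{eq:LP}\tag{P$(x)$}
	\min_y\{c(x)^\top y\,|\,y\in\Gamma(x)\},
	\qquad
	\Gamma(x):=\left\{y\in\R^m\,\middle|\,
	\begin{aligned}h_i(x,y)&\leq0&&i\in I\\h_i(x,y)&=0&&i\in J\end{aligned}\right\}.
\end{equation}
Here, $h(x,y):=B(x)y-b(x)$, and $I,J$ form a partition of $\{1,\ldots,p\}$. Let $\varphi(x)$ be the optimal value of \eqref{eq:LP} and set $\psi(x,y):=c(x)^\top y-\varphi(x)$. Problem \eqref{eq:BPP} is \emph{partially calm} at a local minimizer if this point is also a local minimizer of
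\begin{equation}\label{eq:pen}\tag{BPP$_\kappa$}
	\min_{x,y}\{F(x,y)+\kappa\,\psi(x,y)\,|\,x\in X,\,y\in\Gamma(x)\}
\end{equation}
for some $\kappa>0$. This property is due to \cite{YZ}. It underlies many optimality conditions and algorithms, see e.g.\ \cite{DDM,DZ,FZZ}.

For nonlinear lower level problems, partial calmness is known to be restrictive, see \cite{HS}. In the linear case, it holds if $c$ and $B$ are constant, see \cite{YZ} and \cite[Theorem~4.1]{MMZ}. It was asserted for general linear lower level problems in \cite[Theorem~4.2]{DZ}, but \cite{MMZ} found counterexamples. In one of them, $c$ is affine and $\Gamma$ is constant, which is the structure of the pricing models in \cite{LMS,DF}. The sufficient conditions in \cite{BMR,MMZ,MM} proceed via \emph{R-regularity} of $S$, which gives
\begin{equation}\label{eq:R}
	\dist(y,S(x))\leq\gamma\,\psi(x,y)
\end{equation}
for $y\in\Gamma(x)$, locally uniformly in $(x,y)$. In particular, \cite{MM} obtain \eqref{eq:R} from the relaxed constant positive linear dependence constraint qualification. However, \eqref{eq:R} excludes jumps of the optimal vertex, and such jumps are typical as soon as $c$ depends on $x$.

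We show that partial calmness is governed by a different estimate, in which $x$ and $y$ exchange their roles. If $\Gamma$ is a fixed polytope and $X=\R^n$, it reads
\begin{equation}\label{eq:IRintro}
	\dist(x,S^{-1}(y))\leq\gamma_y\,\psi(x,y),
\end{equation}
and no uniformity in $y$ is required. We call the general version \emph{inverse R-regularity}. Our main result, Theorem~\ref{thm:main}, addresses bounded lower level feasible sets which are fixed or satisfy the linear independence constraint qualification. It states that inverse R-regularity is \emph{necessary and sufficient} for partial calmness to hold for all $C^2$ objectives. The same condition removes all infeasible local minimizers of \eqref{eq:pen} for large $\kappa$.

For affine $c$, \eqref{eq:IRintro} is Hoffman's bound. Thus, bilinear models with fixed polyhedral constraints are always partially calm if $\nabla F$ is locally Lipschitz continuous (Theorem~\ref{thm:bilinear}). H\"older continuity of $\nabla F$ is not enough, and the result does not extend to any other convex semialgebraic lower level problem whose cost vector is chosen freely by the leader (Theorem~\ref{thm:poly}). For arbitrary smooth $c$, $B$, and $b$, we prove that the assertion of \cite{DZ} becomes true for smooth objectives after almost every constant perturbation of these data (Theorem~\ref{thm:generic}). No lower level constraint qualification is needed for this, and the exceptional set does not depend on $F$.

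Let us relate our arguments to earlier work. The exact penalty results for equilibrium constraints in \cite{LPRW,MZ} rest on error bounds or stability conditions at the lower level, and in \cite{LPRW} fractional powers appear when strict complementarity fails. \cite{RW} prove exactness of the complementarity gap under second-order sufficient conditions. The idea of excluding infeasible minimizers of this penalty by a direction of negative curvature is taken from \cite{HR,ATW}, where the active gradients are linearly independent. We need it for degenerate systems. Genericity of the linear independence condition was studied in \cite{SS,AS}, and our transversality argument is of the same kind. \cite{KYYZ} prove generic partial calmness for $n=1$ and for a different reformulation, which keeps the lower level stationarity conditions as constraints.

Section~\ref{sec:prelim} collects the required facts on error bounds. The characterization of partial calmness is proved in Section~\ref{sec:main}. Section~\ref{sec:appl} treats parameter-dependent costs and generic linear lower level problems, and Section~\ref{sec:concl} contains some closing remarks.

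\section{Notation and preliminaries}\label{sec:prelim}

\subsection{Basic notation}

All norms are Euclidean, and $\mathbb B_r(z)$ is the closed ball of radius $r$ around $z$. We write $\dist(z,A)$, $\cl A$, and $\conv A$ for the distance to a set $A$, its closure, and its convex hull. Polyhedra are convex, and a polytope is a bounded polyhedron. A function is of class $C^{1,1}$ if it is differentiable with locally Lipschitz continuous gradient. The term \emph{almost every} refers to Lebesgue measure. The indices from $I$ which are active at $(x,y)$ form the set $I(x,y)$.

\subsection{Constraint qualifications and error bounds}\label{sec:CQ}

Let $g_i$, $i\in\cI\cup\cJ$, be finitely many $C^2$ functions on an open set $O\subset\R^s$, and let
\begin{equation}\label{eq:Z}
	Z:=\{z\in O\,|\,g_i(z)\leq0\ (i\in\cI),\ g_i(z)=0\ (i\in\cJ)\}.
\end{equation}
We set $\cI(z):=\{i\in\cI\,|\,g_i(z)=0\}$. For $K\subset\cI$, we define the \emph{face} $Z_K$, the \emph{stratum} $Z_K^\circ$, and the associated residual by
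\begin{gather*}
	Z_K:=\{z\in Z\,|\,K\subset\cI(z)\},\qquad Z_K^\circ:=\{z\in Z\,|\,K=\cI(z)\},\\
	\res_K(z):=\max\bigl(\{0\}\cup\{g_i(z)\,|\,i\in\cI\}\cup\{|g_i(z)|\,|\,i\in K\cup\cJ\}\bigr).
\end{gather*}
We regard $Z_K$ as a system in which the constraints from $K$ are equations.

\begin{definition}\label{def:CQ}
	Fix $\bar z\in Z$. At $\bar z$, the system \eqref{eq:Z} satisfies
	\begin{enumerate}
		\item[(a)] the \emph{relaxed constant rank constraint qualification} (RCRCQ) if, for each $K\subset\cI(\bar z)$, the rank of $(\nabla g_i(z))_{i\in K\cup\cJ}$ is constant near $\bar z$;
		\item[(b)] the \emph{relaxed constant positive linear dependence constraint qualification} (RCPLD) if the rank of $(\nabla g_i(z))_{i\in\cJ}$ is constant near $\bar z$ and the following holds for some $\cJ_0\subset\cJ$ indexing a basis of the span of these gradients at $\bar z$: whenever $K\subset\cI(\bar z)$ and a nontrivial combination of $(\nabla g_i(\bar z))_{i\in K\cup\cJ_0}$ with nonnegative coefficients on $K$ vanishes, the family $(\nabla g_i(z))_{i\in K\cup\cJ_0}$ is linearly dependent for all $z$ near $\bar z$;
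		\item[(c)] the \emph{facial error bound condition} if there is $\gamma>0$ such that $\dist(z,Z_K)\leq\gamma\res_K(z)$ for all $K\subset\cI(\bar z)$ and all $z$ near $\bar z$.
	\end{enumerate}
\end{definition}

Conditions (a) and (b) were introduced in \cite{MS} and \cite{AHSS}, respectively. The next lemma is contained in \cite{AHSS}, see Theorem~7 there and also \cite[Theorem~3.6]{MM}.

\begin{lemma}\label{lem:EB}
	RCRCQ implies RCPLD. If RCPLD holds at $\bar z$, there is $\gamma>0$ such that $\dist(z,Z)\leq\gamma\res_\varnothing(z)$ for all $z$ near $\bar z$.
\end{lemma}

Suppose that RCRCQ holds at $\bar z$. It is inherited by each face through $\bar z$, so the facial error bound condition holds there. Moreover, the span $\cN(z)$ of $(\nabla g_i(z))_{i\in\cI(\bar z)\cup\cJ}$ has constant dimension near $\bar z$. Hence, continuous vector fields which are linearly independent modulo $\cN(\bar z)$ at $\bar z$ remain so modulo $\cN(z)$ nearby. By the constant rank theorem, the stratum through $\bar z$ is locally a manifold whose normal space at $\bar z$ is $\cN(\bar z)$.

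\subsection{Partial calmness}

The following assumption is in force for the rest of the paper.

\begin{assumption}\label{ass:data}
	The mappings $c$, $B$, and $b$ are of class $C^2$. The set $X$ is given by a system of type \eqref{eq:Z} with $C^2$ functions $G_i\colon\R^n\to\R$, and this system satisfies RCRCQ at each point of $X$.
\end{assumption}

Thus, $X$ may be any polyhedron or any set whose constraints satisfy the linear independence constraint qualification (LICQ). Its faces and strata are denoted by $X_K$ and $X_K^\circ$. We write $\cF$ for the feasible set of \eqref{eq:BPP}. On the feasible set of \eqref{eq:pen}, the function $\psi$ takes values in $[0,\infty]$ and vanishes precisely on $\cF$.

\begin{definition}\label{def:PC}
	Problem \eqref{eq:BPP} is \emph{partially calm} at a local minimizer $\bar z=(\bar x,\bar y)$ if $\bar z$ is a local minimizer of \eqref{eq:pen} for some $\kappa>0$.
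\end{definition}

By \cite[Proposition~3.3]{YZ}, this agrees with the original definition. Partial calmness fails at $\bar z$ if and only if there are points $z^k=(x^k,y^k)\to\bar z$ with
\begin{equation}\label{eq:fail}
	x^k\in X,\qquad y^k\in\Gamma(x^k),\qquad F(z^k)+k\,\psi(z^k)<F(\bar z).
\end{equation}
For continuous $F$, this implies $\psi(z^k)\to0$.

\section{A characterization of partial calmness}\label{sec:main}

We first prove an exact penalty result for degenerate complementarity systems. Afterwards, we introduce inverse R-regularity and show that it characterizes partial calmness.

\subsection{Exact penalization of complementarity gaps}

Consider the system \eqref{eq:Z} and fix $\bar z\in Z$. For $K\subset\cI(\bar z)$, we use
\begin{align*}
	T_K&:=\{d\in\R^s\,|\,\nabla g_i(\bar z)^\top d=0\ (i\in K\cup\cJ)\},\\
	\cL_K&:=\{d\in T_K\,|\,\nabla g_i(\bar z)^\top d\leq0\ (i\in\cI(\bar z))\}.
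\end{align*}
The first lemma shows that facial error bounds make the strata of $Z$ behave like those of a polyhedron. Related consequences of constant rank conditions can be found in \cite{Lu}.

\begin{lemma}\label{lem:strata}
	Let the facial error bound condition hold at $\bar z$, and let $K\subset\cI(\bar z)$ satisfy $\bar z\in\cl Z_K^\circ$.
	\begin{enumerate}
		\item[(a)] There is $d^\circ\in\cL_K$ with $\nabla g_i(\bar z)^\top d^\circ<0$ for all $i\in\cI(\bar z)\setminus K$.
		\item[(b)] Near $\bar z$, the set $Z_K^\circ$ is a relatively open subset of a $C^2$ manifold $\cM$ which contains $\bar z$ and has tangent space $T_K$ there.
	\end{enumerate}
\end{lemma}
\begin{proof}
	(a) Otherwise, Motzkin's theorem of the alternative yields a function $\sigma=\sum_{i\in\cI(\bar z)\cup\cJ}\mu_ig_i$ with $\nabla\sigma(\bar z)=0$ whose coefficients on $\cI(\bar z)\setminus K$ are nonnegative and not all zero. Set $K':=K\cup\{i\in\cI(\bar z)\setminus K\,|\,\mu_i>0\}$. For $z\in Z_K^\circ$ near $\bar z$, let $z'$ be a nearest point in $Z_{K'}$. Then $z'\neq z$, $\sigma(z')=0$, and $\norm{z'-z}\leq\norm{z-\bar z}$. All summands of $\sigma(z)$ are nonpositive. Hence, with a constant $\gamma'$,
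	\[
		\norm{z-z'}\leq\gamma\max_{i\in K'\setminus K}|g_i(z)|\leq\gamma'|\sigma(z)-\sigma(z')|.
	\]
	The right-hand side is $o(\norm{z-z'})$ as $z\to\bar z$, which is a contradiction.

	(b) Choose $K_0\subset K\cup\cJ$ indexing a basis of the span of $(\nabla g_i(\bar z))_{i\in K\cup\cJ}$. Near $\bar z$, the equations $g_i=0$, $i\in K_0$, define a $C^2$ manifold $\cM$ with tangent space $T_K$ at $\bar z$. For each $i\in K\cup\cJ$, we subtract from $g_i$ a linear combination of $(g_j)_{j\in K_0}$ to obtain a function $\sigma_i$ with $\nabla\sigma_i(\bar z)=0$. Then $\sigma_i=g_i$ on $\cM$ and $\sigma_i=0$ on $Z_K$.

	Let $z\in\cM$ satisfy $g_i(z)<0$ for all $i\in\cI\setminus K$, and let $z'$ be a nearest point in $Z_K$. If $z$ is close enough to $\bar z$, then
	\[
		\norm{z-z'}\leq\gamma\max_{i\in K\cup\cJ}|\sigma_i(z)-\sigma_i(z')|\leq\tfrac12\norm{z-z'},
	\]
	so $z\in Z_K$. Thus, near $\bar z$, we have $Z_K^\circ=\{z\in\cM\,|\,g_i(z)<0\ (i\in\cI\setminus K)\}$.
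\end{proof}

For a set of pairs $E\subset\cI\times\cI$, the \emph{complementarity gap} $\pi:=\sum_{(i,j)\in E}g_ig_j$ is nonnegative on $Z$. Assume $\pi(\bar z)=0$, let $\bar E\subset E$ consist of the pairs whose members are both active at $\bar z$, and set
\[
	q(d):=\sum_{(i,j)\in\bar E}\bigl(\nabla g_i(\bar z)^\top d\bigr)\bigl(\nabla g_j(\bar z)^\top d\bigr).
\]
Each pair in $E\setminus\bar E$ has one active member $i$ and one inactive member $j$. It contributes $g_j(\bar z)\nabla g_i(\bar z)^\top d$ to $\nabla\pi(\bar z)^\top d$, while pairs in $\bar E$ contribute nothing. In particular, $\nabla\pi(\bar z)^\top d\geq0$ on $\cL_\varnothing$. We will use the following condition of Guignard type.
\begin{itemize}
	\item[\textbf{(G)}] Each $d\in\cL_\varnothing$ with $\nabla\pi(\bar z)^\top d=0$ is a finite sum of vectors from $\cL_\varnothing$ at which $q$ vanishes.
\end{itemize}

\begin{proposition}\label{prop:gap}
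	Let $\pi(\bar z)=0$, and let the facial error bound condition and \textup{\textbf{(G)}} hold at $\bar z$. Then there is a neighborhood $U$ of $\bar z$ such that the following holds for each $C^{1,1}$ function $\tilde F\colon O\to\R$.
	\begin{enumerate}
		\item[(a)] For all sufficiently large $\kappa$, each local minimizer $z\in U$ of $\tilde F+\kappa\pi$ on $Z$ satisfies $\pi(z)=0$.
		\item[(b)] If $\bar z$ is a local minimizer of $\tilde F$ on $\{z\in Z\,|\,\pi(z)=0\}$, then it is a local minimizer of $\tilde F+\kappa\pi$ on $Z$ for some $\kappa>0$.
	\end{enumerate}
\end{proposition}
\begin{proof}
	(a) A small neighborhood of $\bar z$ only meets strata $Z_K^\circ$ with $K\subset\cI(\bar z)$ and $\bar z\in\cl Z_K^\circ$. There are finitely many of them, so we fix one. We may assume that some pair in $E$ has no member in $K$, since $\pi$ vanishes on $Z_K^\circ$ otherwise.

	Take $d^\circ$ and $\cM$ from Lemma~\ref{lem:strata}. Let $\Phi$ be a $C^2$ parametrization of $\cM$ by a neighborhood of the origin in $T_K$ such that $\Phi(0)=\bar z$ and $\Phi'(0)d=d$ for all $d\in T_K$. Suppose that $\Phi(u)\in Z_K^\circ$ is a local minimizer of $\tilde F+\kappa\pi$ on $Z$. As $Z_K^\circ$ is open in $\cM$, the point $u$ is an unconstrained local minimizer of $(\tilde F+\kappa\pi)\circ\Phi$. We show that this is impossible for large $\kappa$ if $u$ belongs to a small ball which does not depend on $\tilde F$.

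	First, let $\nabla\pi(\bar z)^\top d^\circ>0$. On a small ball, $(\pi\circ\Phi)'(u)d^\circ$ is bounded away from zero and $(\tilde F\circ\Phi)'(u)d^\circ$ is bounded. Hence, $u$ is not stationary if $\kappa$ is large.

	Now, let $\nabla\pi(\bar z)^\top d^\circ=0$. By the choice of $d^\circ$, the active member of each pair in $E\setminus\bar E$ belongs to $K$. Consequently, $\pi$ coincides on $Z_K^\circ$ with $\bar\pi:=\sum_{(i,j)\in\bar E}g_ig_j$. Moreover, some pair in $\bar E$ has no member in $K$, which gives $q(d^\circ)>0$.

	By \textbf{(G)}, we can write $d^\circ=d^1+\dots+d^r$ with $d^k\in\cL_\varnothing$ and $q(d^k)=0$. For $i\in K$, the nonpositive numbers $\nabla g_i(\bar z)^\top d^k$ sum to zero, so all $d^k$ belong to $T_K$. Let $Q$ be the symmetric bilinear form of $q$. From $0<q(d^\circ)=\sum_{k\neq l}Q(d^k,d^l)$, we find $k\neq l$ with $Q(d^k,d^l)>0$. Then $d:=d^k-d^l\in T_K$ satisfies
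	\[
		q(d)=-2Q(d^k,d^l)<0.
	\]
	All factors in $\bar\pi$ vanish at $\bar z$, so $(\bar\pi\circ\Phi)''(0)[d,d]=2q(d)$. Hence, $(\bar\pi\circ\Phi)''(\cdot)[d,d]\leq q(d)$ on a small ball. The gradient of $\tilde F\circ\Phi$ is Lipschitz continuous there. Thus, $\eta(t):=(\tilde F+\kappa\pi)(\Phi(u+td))$ satisfies
	\[
		\eta(t)+\eta(-t)-2\eta(0)\leq(L+\kappa q(d))\,t^2
	\]
	for all small $t$, where $L$ depends neither on $u$ nor on $\kappa$. For $\kappa>L/|q(d)|$, this contradicts local minimality.

	(b) Choose $r>0$ such that $\mathbb B_r(\bar z)\subset U\cap O$ and $\tilde F\geq\tilde F(\bar z)$ at all zeros of $\pi$ in $Z\cap\mathbb B_r(\bar z)$. The function
	\[
		F_r(z):=\tilde F(z)+\max\{0,\norm{z-\bar z}-r/2\}^2
	\]
	is of class $C^{1,1}$. Let $z^k$ minimize $F_r+k\pi$ on $Z\cap\mathbb B_r(\bar z)$. The minimal value is at most $\tilde F(\bar z)$. Therefore, each accumulation point $z^*$ of $\{z^k\}_{k\in\N}$ satisfies $\pi(z^*)=0$ and $F_r(z^*)\leq\tilde F(\bar z)\leq\tilde F(z^*)$, which gives $\norm{z^*-\bar z}\leq r/2$. For large $k$, the point $z^k$ is thus a local minimizer of $F_r+k\pi$ on $Z$, and (a) yields $\pi(z^k)=0$. The minimal value then equals $\tilde F(\bar z)$. Since $F_r=\tilde F$ on $\mathbb B_{r/2}(\bar z)$, the claim follows.
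\end{proof}

\subsection{Partial calmness and inverse R-regularity}

We return to \eqref{eq:BPP}, fix $\bar x\in X$, and impose the following condition on $\Gamma$.
\begin{itemize}
	\item[\textbf{(A)}] There are $C^2$ mappings $v^1,\ldots,v^N$, $N\geq1$, on a neighborhood of $\bar x$ such that, on this neighborhood, $\Gamma(x)=\conv\{v^1(x),\ldots,v^N(x)\}$ and the sets $I(x,v^j(x))$ do not depend on $x$.
\end{itemize}
This holds if $\Gamma$ is a fixed nonempty polytope, which may be degenerate. It also holds if $\Gamma(\bar x)$ is nonempty and bounded and LICQ w.r.t.\ $y$ is valid at each of its points. Indeed, $\Gamma$ is then locally bounded at $\bar x$, and each vertex of $\Gamma(\bar x)$ extends to a $C^2$ family of vertices with the same $m$ active constraints. Conversely, vertices of $\Gamma(x^k)$ with $x^k\to\bar x$ accumulate at points of $\Gamma(\bar x)$ where at least $m$ constraints are active. By LICQ, they eventually belong to these families.

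Let $\bar W:=\{j\,|\,v^j(\bar x)\in S(\bar x)\}$. For nonempty $W\subset\bar W$ and $x$ near $\bar x$, we define
\[
	y_W(x):=\frac1{|W|}\sum_{j\in W}v^j(x),\qquad
	e_W(x):=\psi(x,y_W(x))=\max_{j=1,\ldots,N}c(x)^\top\bigl(y_W(x)-v^j(x)\bigr).
\]
The function $e_W$ is nonnegative, locally Lipschitz continuous, and vanishes at $\bar x$. Its zero set
\[
	R_W:=\{x\,|\,v^j(x)\in S(x)\text{ for all }j\in W\}
\]
is a \emph{critical region} of \eqref{eq:LP}. If $v^1,\ldots,v^N$ are constant, then $R_W=S^{-1}(y_W)$.

\begin{definition}\label{def:IR}
	Let \textup{\textbf{(A)}} hold. We call $S$ \emph{inversely R-regular} at $\bar x$ if there is $\gamma>0$ such that, for each face $X_K$ containing $\bar x$ and each nonempty $W\subset\bar W$,
	\begin{equation}\label{eq:IR}
		\dist(x,X_K\cap R_W)\leq\gamma\,e_W(x)
	\end{equation}
	holds for all $x\in X_K$ near $\bar x$.
\end{definition}

These are finitely many error bounds for smooth systems in the variable $x$ alone.

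\begin{theorem}\label{thm:main}
	Let \textup{\textbf{(A)}} hold at $\bar x\in X$. The following statements are equivalent.
	\begin{enumerate}
		\item[(a)] The mapping $S$ is inversely R-regular at $\bar x$.
		\item[(b)] For each $F$ of class $C^{1,1}$, \eqref{eq:BPP} is partially calm at each local minimizer of the form $(\bar x,\bar y)$.
		\item[(c)] For each $F$ of class $C^2$, \eqref{eq:BPP} is partially calm at each local minimizer of the form $(\bar x,\bar y)$.
	\end{enumerate}
	If they hold and $F$ is of class $C^{1,1}$, there are $\kappa_0>0$ and a neighborhood $U$ of $\bar x$ such that, for $\kappa\geq\kappa_0$, each local minimizer $(x,y)$ of \eqref{eq:pen} with $x\in U$ is a local minimizer of \eqref{eq:BPP}.
\end{theorem}
\begin{proof}
	The implication (b)$\Longrightarrow$(c) is trivial. We prove the other two and then the final assertion.

	\medskip\noindent
	(a)$\Longrightarrow$(b): For $\nu\in\bar W$, set $r_j(x):=c(x)^\top(v^j(x)-v^\nu(x))$ and
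	\[
		Z^\nu:=\Bigl\{(x,\beta)\,\Big|\,x\in X,\ r_j(x)\geq0,\ \beta_j\geq0\ (j=1,\ldots,N),\ \textstyle\sum_j\beta_j=1\Bigr\},
	\]
	where $x$ ranges over a neighborhood of $\bar x$. The inequalities $r_j(x)\geq0$ say that $v^\nu(x)\in S(x)$. With $y(x,\beta):=\sum_j\beta_jv^j(x)$, we therefore have
	\[
		\pi(x,\beta):=\textstyle\sum_j\beta_jr_j(x)=\psi(x,y(x,\beta))\qquad\text{on }Z^\nu.
	\]
	We check the hypotheses of Proposition~\ref{prop:gap} at an arbitrary zero $(\bar x,\bar\beta)\in Z^\nu$ of $\pi$.

	The system $Z^\nu$ is the product of a system in $x$ and an affine system in $\beta$. Each $(d_x,d_\beta)\in\cL_\varnothing$ is the sum of $(d_x,0)$ and $(0,d_\beta)$. Both summands belong to $\cL_\varnothing$ and are zeros of $q$, so \textbf{(G)} holds.

	The affine factor satisfies the facial error bound condition. A face of the first factor through $\bar x$ is obtained by choosing a face $X_K$ and requiring $r_j=0$ for all $j$ in a subset $W$ of $\bar W$. As $r_\nu\equiv0$, we may assume $\nu\in W$, and the face is $X_K\cap R_W$. Let $\res(x)$ be its residual. Then
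	\[
		e_W(x)=\frac1{|W|}\sum_{j\in W}r_j(x)-\min_{j}r_j(x)\leq2\res(x).
	\]
	For $x$ near $\bar x$, RCRCQ provides $x'\in X_K$ with $\norm{x-x'}=O(\res(x))$. Thus, $e_W(x')=O(\res(x))$, and \eqref{eq:IR} at $x'$ gives $\dist(x,X_K\cap R_W)=O(\res(x))$. This proves the facial error bound condition.

	Now, let $\bar z=(\bar x,\bar y)$ be a local minimizer of \eqref{eq:BPP} and suppose that \eqref{eq:fail} holds. Along a subsequence, we have $v^\nu(x^k)\in S(x^k)$ for a fixed index $\nu$, and $y^k=y(x^k,\beta^k)$ with convex coefficients $\beta^k\to\bar\beta$. By continuity, $\nu\in\bar W$, $y(\bar x,\bar\beta)=\bar y$, and $\pi(\bar x,\bar\beta)=0$. The function $\tilde F(x,\beta):=F(x,y(x,\beta))$ is of class $C^{1,1}$, and $(\bar x,\bar\beta)$ minimizes it locally among the zeros of $\pi$ in $Z^\nu$. Since $(x^k,\beta^k)\in Z^\nu$, Proposition~\ref{prop:gap}\,(b) contradicts \eqref{eq:fail}.

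	\medskip\noindent
	(c)$\Longrightarrow$(a): Fix a face $X_K$ containing $\bar x$ and a nonempty set $W\subset\bar W$. The $C^2$ function $\ell:=-\sum_{i\in K}G_i$ is nonnegative on $X$ and vanishes on $X_K$. By RCRCQ, there is $\gamma_0>0$ with
	\begin{equation}\label{eq:ell}
		\dist(x,X_K)\leq\gamma_0\,\ell(x)\qquad\text{for all }x\in X\text{ near }\bar x.
	\end{equation}
	We measure the distance to $\cF$ by
	\[
		\varrho(z):=\inf\{\ell(x')+\norm{z'-z}^2\,|\,z'=(x',y')\in\cF\}.
	\]

	\emph{Step 1.} We claim that there is $\gamma_1>0$ with
	\begin{equation}\label{eq:rho}
		\varrho(x,y)\leq\gamma_1\psi(x,y)\qquad\text{for all }x\in X_K\text{ near }\bar x\text{ and all }y\in\Gamma(x).
	\end{equation}
	Otherwise, we find $z^k=(x^k,y^k)$ with $X_K\ni x^k\to\bar x$, $y^k\in\Gamma(x^k)$, and $\varrho(z^k)>k\psi(z^k)$. By \textbf{(A)}, the points $z^k$ and the numbers $\varrho(z^k)$ are bounded, and $\psi$ is continuous. Hence, we may assume $z^k\to\bar z=(\bar x,\bar y)\in\cF$.

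	Set $\delta_k:=\frac12\varrho(z^k)^{1/2}$, so that $0<\delta_k\leq\frac12\norm{z^k-\bar z}$. After passing to a subsequence, which preserves $\varrho(z^k)>k\psi(z^k)$, we have $\norm{z^{k+1}-\bar z}<\frac13\norm{z^k-\bar z}$. The balls $\mathbb B_{\delta_k}(z^k)$ are then pairwise disjoint and do not contain $\bar z$. Take a smooth function $\chi$ with values in $[0,1]$, support in the open unit ball, and $\chi(0)=1$. Define
	\[
		F(z):=\ell(x)-\sum_{k=1}^\infty k^{-1/2}\,\delta_k^2\,\chi\bigl((z-z^k)/\delta_k\bigr),\qquad z=(x,y).
	\]
	The summands have disjoint supports and $C^2$ norms of order $k^{-1/2}$, so $F$ is of class $C^2$. On $\cF\cap\mathbb B_{\delta_k}(z^k)$, we have $\ell\geq\varrho(z^k)-\delta_k^2=3\delta_k^2$. Hence, $F\geq0=F(\bar z)$ on $\cF$. On the other hand, for each $\kappa>0$,
	\[
		F(z^k)+\kappa\psi(z^k)\leq\delta_k^2\bigl(-k^{-1/2}+4\kappa/k\bigr)<0
	\]
	for large $k$. This contradicts (c) and proves \eqref{eq:rho}.

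	\emph{Step 2.} We claim that there is $\gamma_2>0$ such that, for each $x\in X_K$ near $\bar x$, some $x^+\in X_K$ satisfies
	\begin{equation}\label{eq:step}
		\norm{x^+-x}\leq\gamma_2\,e_W(x),\qquad e_W(x^+)\leq\tfrac12e_W(x).
	\end{equation}
	By \textbf{(A)}, the set $I_W:=I(x,y_W(x))=\bigcap_{j\in W}I(x,v^j(x))$ does not depend on $x$. There is $\theta>0$ with $h_i(x,y_W(x))\leq-\theta$ for all $i\in I\setminus I_W$ and all $x$ near $\bar x$. Let $L$ be a Lipschitz constant of $h_1,\ldots,h_p$ on a bounded neighborhood of $\{\bar x\}\times\Gamma(\bar x)$, and fix $M>2\gamma_1L^2/\theta^2$.

	Let $x\in X_K$ be close to $\bar x$ and write $e:=e_W(x)$. If $e=0$, we take $x^+:=x$. Otherwise, $t:=Me\in(0,1]$. Choose $y^0\in S(x)$ and set
	\[
		y^t:=(1-t)y^0+t\,y_W(x)\in\Gamma(x).
	\]
	Since $\psi(x,\cdot)$ is affine, we have $\psi(x,y^t)=te=Me^2$. By \eqref{eq:rho}, there is $(x',y')\in\cF$ with
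	\begin{equation}\label{eq:near}
		\ell(x')+\norm{(x',y')-(x,y^t)}^2\leq2\gamma_1Me^2.
	\end{equation}
	For $i\in I\setminus I_W$, we have $h_i(x,y^t)\leq-\theta t$ and, thus,
	\[
		h_i(x',y')\leq\bigl(-\theta M+L\sqrt{2\gamma_1M}\bigr)e<0.
	\]
	This shows $I(x',y')\subset I_W=I(x',y_W(x'))$. Therefore, each Lagrange multiplier of the solution $y'$ of the linear program P$(x')$ is also a multiplier for $y_W(x')$. We conclude that $e_W(x')=0$.

	By \eqref{eq:ell} and \eqref{eq:near}, some $x^+\in X_K$ satisfies $\norm{x^+-x'}\leq2\gamma_0\gamma_1Me^2$. It follows that $\norm{x^+-x}=O(e)$ and, by Lipschitz continuity, $e_W(x^+)=O(e^2)$, with constants independent of $x$. As $e\to0$ for $x\to\bar x$, this proves \eqref{eq:step}.

	\emph{Step 3.} We iterate \eqref{eq:step}, as in the proof of the Lyusternik--Graves theorem. Starting from $x\in X_K$, the steps have total length at most $2\gamma_2e_W(x)$. If $x$ is close enough to $\bar x$, the iterates thus stay in the region where Step~2 applies. They converge to a point of $X_K\cap R_W$, and \eqref{eq:IR} holds with $\gamma:=2\gamma_2$. There are only finitely many pairs $(K,W)$, so (a) follows.

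	\medskip
	It remains to prove the final assertion. A local minimizer of \eqref{eq:pen} which belongs to $\cF$ is a local minimizer of \eqref{eq:BPP}. So suppose that there are $\kappa_k\to\infty$ and local minimizers $z^k=(x^k,y^k)$ of (BPP$_{\kappa_k}$) with $x^k\to\bar x$ and $\psi(z^k)>0$. Moving $y^k$ towards some $\hat y^k\in S(x^k)$ shows
	\[
		\kappa_k\psi(z^k)\leq\nabla_yF(z^k)^\top(\hat y^k-y^k).
	\]
	The right-hand side is bounded, so $\psi(z^k)\to0$. Choose $\nu$ and $\beta^k\to\bar\beta$ as in the first part of the proof. Then $\pi(\bar x,\bar\beta)=0$, and $(x^k,\beta^k)$ is a local minimizer of $\tilde F+\kappa_k\pi$ on $Z^\nu$ with $\pi(x^k,\beta^k)>0$. This contradicts Proposition~\ref{prop:gap}\,(a).
\end{proof}

For compact $X$, we obtain a global statement.

\begin{corollary}\label{cor:global}
	Let $X$ be nonempty and compact, let \textup{\textbf{(A)}} and inverse R-regularity hold at each of its points, and let $F$ be of class $C^{1,1}$. For all sufficiently large $\kappa$, each local minimizer of \eqref{eq:pen} is a local minimizer of \eqref{eq:BPP}, and both problems have the same global minimizers.
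\end{corollary}
\begin{proof}
	For the first claim, cover $X$ by finitely many of the neighborhoods from Theorem~\ref{thm:main}. Problem \eqref{eq:pen} has a continuous objective and a compact feasible set. Its global minimizers thus exist, and they belong to $\cF$, where both objectives agree.
\end{proof}

Theorem~\ref{thm:main} explains two counterexamples from \cite{MMZ}. In their Example~4.5, one has $c(x)=-x^2$ and $\Gamma\equiv[0,1]$, and \eqref{eq:IR} would require $|x|\leq\gamma x^2$. In their Example~4.9, one has $c(x)=x_1$ and $X=\{x\,|\,x_1=x_2^2\}$, and the same obstruction occurs along this parabola.

The next two examples show that neither the smoothness of $F$ nor the proper faces of $X$ can be dropped from the theorem.

\begin{example}\label{ex:holder}
	Let $X:=\R$ and consider $\min_y\{xy\,|\,0\leq y\leq1\}$. The critical regions are $[0,\infty)$, $(-\infty,0]$, and $\{0\}$, and $S$ is inversely R-regular at $0$. Since $\psi(t,t)=t^2$ for $t\in(0,1]$, estimate \eqref{eq:R} fails at the origin. For $\alpha\in(0,1)$, set
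	\[
		F(x,y):=-x^2y^2(x^2+y^2)^{(\alpha-3)/2},\qquad F(0,0):=0.
	\]
	This function is smooth outside the origin and positively homogeneous of degree $1+\alpha$, so $\nabla F$ is H\"older continuous with exponent $\alpha$. Feasible points near the origin satisfy $xy=0$, so the origin is a local minimizer of \eqref{eq:BPP}. However, $F(t,t)+\kappa t^2<0$ for each $\kappa$ and all small $t>0$.
\end{example}

\begin{example}\label{ex:face}
	Let $X:=\{x\in\R^2\,|\,x_2\leq x_1^2\}$ and consider $\min_y\{x_2y\,|\,0\leq y\leq1\}$. Each point $(x_1,0)$ belongs to $X$ and to all critical regions. Hence, \eqref{eq:IR} holds at $\bar x:=0$ for $K=\varnothing$. It fails on the boundary of $X$. Feasible points near the origin satisfy $y=0$ or $x_2=0$, so the origin is a local minimizer for $F(x,y):=(y-x_1)^2-x_2$. At $x=(t,t^2)$ and $y=t$ with small $t>0$, we have $F+\kappa\psi=-t^2+\kappa t^3<0$.
\end{example}

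\section{Applications}\label{sec:appl}

\subsection{Parameter-dependent costs}

Inverse R-regularity can be checked in terms of the initial data. While \cite{MM} impose RCPLD on gradients w.r.t.\ $y$, we now impose it on gradients w.r.t.\ $x$.

\begin{proposition}\label{prop:RCPLD}
	Let \textup{\textbf{(A)}} hold at $\bar x\in X$. Suppose that, for each face $X_K$ containing $\bar x$ and each nonempty $W\subset\bar W$, the system
	\begin{equation}\label{eq:inv}
		x\in X_K,\qquad c(x)^\top\bigl(y_W(x)-v^j(x)\bigr)\leq0\quad(j=1,\ldots,N)
	\end{equation}
	satisfies RCPLD at $\bar x$. Then $S$ is inversely R-regular at $\bar x$.
\end{proposition}
\begin{proof}
	The solution set of \eqref{eq:inv} is $X_K\cap R_W$, and its residual on $X_K$ is $e_W$. Thus, Lemma~\ref{lem:EB} gives \eqref{eq:IR}.
\end{proof}

Affine systems satisfy RCPLD, and Lemma~\ref{lem:EB} then reduces to the bound of \cite{Hof}. This settles the bilinear case with polyhedral constraints.

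\begin{theorem}\label{thm:bilinear}
	Let $X$ be given by affine constraints, let $\Gamma\equiv Y$ be a fixed polyhedron, and let $c$ be affine. For each $F$ of class $C^{1,1}$, \eqref{eq:BPP} is partially calm at all its local minimizers. If $X$ and $Y$ are nonempty and bounded, the conclusions of Corollary~\ref{cor:global} hold as well.
\end{theorem}
\begin{proof}
	For bounded $Y$, we take its vertices in \textbf{(A)}. The systems \eqref{eq:inv} are affine, so Proposition~\ref{prop:RCPLD} and Theorem~\ref{thm:main} apply. In general, let $(\bar x,\bar y)$ be a local minimizer and intersect $Y$ with a cube centered at $\bar y$. Local solutions of a linear program are global, so this does not change $\cF$ near $(\bar x,\bar y)$. It can only decrease $\psi$. Partial calmness of the truncated problem therefore implies partial calmness of the original one.
\end{proof}

For nonlinear costs, the same conclusion holds after almost every shift. The constraints are not perturbed and may be degenerate.

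\begin{corollary}\label{cor:shift}
	Let $\Gamma\equiv Y$ be a nonempty polytope, and let $c$ and the functions $G_i$ be of class $C^\infty$. For almost every $\tilde c\in\R^m$, the solution mapping associated with the cost $c(\cdot)+\tilde c$ is inversely R-regular at each point of $X$.
\end{corollary}
\begin{proof}
	Let $D$ range over the subspaces parallel to the affine hulls of the faces of $Y$, and let $\Pi_D$ be the orthogonal projection onto $D$. By Sard's theorem, for almost every $\tilde c$, the point $-\Pi_D\tilde c$ is a regular value of $\Pi_D\circ c$ on each stratum of $X$, for each $D$.

	Fix such $\tilde c$ and $\bar x\in X$, and let $D$ belong to the face $S(\bar x)$. Then $\Pi_D(c(\bar x)+\tilde c)=0$. Hence, the linear map $D\ni u\mapsto c'(x)^\top u$ is injective modulo the span of the gradients $\nabla G_i(x)$ of the constraints active at $\bar x$. This holds at $x=\bar x$ and, by Section~\ref{sec:CQ}, also nearby. The remaining active gradients in \eqref{eq:inv} are $c'(x)^\top(y_W-v^j)$ with $j\in\bar W$, and $y_W-v^j\in D$. The rank of a family of active gradients is thus the rank of its members $\nabla G_i(x)$ plus the rank of the vectors $y_W-v^j$ involved. Consequently, \eqref{eq:inv} satisfies RCRCQ, and Proposition~\ref{prop:RCPLD} applies.
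\end{proof}

Next, we show that linearity of the lower level problem cannot be relaxed in Theorem~\ref{thm:bilinear}. This complements the negative results of \cite{HS}. In the following theorem only, \eqref{eq:LP} is replaced by
\begin{equation}\label{eq:convex}
	\min_y\{f(y)+x^\top y\,|\,y\in Y\},
\end{equation}
and $\psi$ is the optimality gap of this problem.

\begin{theorem}\label{thm:poly}
	Let $X:=\R^m$. Let $Y\subset\R^m$ be nonempty, closed, convex, and semialgebraic, and let $f\colon\R^m\to\R$ be convex, continuously differentiable, and semialgebraic. The following statements are equivalent.
	\begin{enumerate}
		\item[(a)] For each $F$ of class $C^2$, \eqref{eq:BPP} with lower level problem \eqref{eq:convex} is partially calm at all its local minimizers.
		\item[(b)] The set $Y$ is a polyhedron and $f$ is affine on $Y$.
	\end{enumerate}
\end{theorem}
\begin{proof}
	Theorem~\ref{thm:bilinear} gives (b)$\Longrightarrow$(a). Conversely, assume (a). Let $P(w)$ be the unique maximizer in
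	\[
		\Theta(w):=\max\{w^\top y-f(y)-\tfrac12\norm y^2\,|\,y\in Y\}.
	\]
	The proximal mapping $P$ is continuous, semialgebraic, and maps onto $Y$. We have $P=\nabla\Theta$, and $y\in S(x)$ is equivalent to $y=P(y-x)$. By semialgebraicity, $P$ is of class $C^2$ on an open dense set $\Omega$ with finitely many connected components, see \cite{BCR}. The identity
	\begin{equation}\label{eq:fP}
		f(P(w))=w^\top P(w)-\tfrac12\norm{P(w)}^2-\Theta(w)
	\end{equation}
	shows that $f\circ P$ is of class $C^2$ on $\Omega$ as well.

	Fix $\bar w\in\Omega$ and $a,d\in\R^m$. Set $\bar y:=P(\bar w)$, $\bar x:=\bar y-\bar w$, and $H:=P'(\bar w)$. Using a cutoff function, we find a $C^2$ objective $F$ which vanishes on $\cF$ and equals $a^\top(y-P(y-x))$ near $(\bar x,\bar y)$. This point is a minimizer of \eqref{eq:BPP}. Put $y(t):=P(\bar w+td)\in Y$. The function $t\mapsto\psi(\bar x,y(t))$ is $C^2$ near $0$, nonnegative, and zero at $0$, so it is $O(t^2)$. On the other hand,
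	\[
		F(\bar x,y(t))=t\,a^\top(H-H^2)d+o(t).
	\]
	As $a$ and $d$ are arbitrary, partial calmness yields $H^2=H$. Thus, $\nabla^2\Theta$ is an orthogonal projector throughout $\Omega$.

	Differentiating in any direction gives $H'H+HH'=H'$. Hence, $u^\top H'u'=0$ if $u,u'$ both belong to the kernel of $H$ or both belong to its range. Among any three eigenvectors of $H$, two lie in the same eigenspace. By symmetry of the third derivative, $\Theta'''=0$ on $\Omega$. So $P$ is affine on each component of $\Omega$ and, therefore, a continuous selection of finitely many affine maps.

	It follows that $\R^m$ is a finite union of polyhedra with nonempty interior on each of which $P$ is affine, see \cite[Section~2.2]{Sch}. By \eqref{eq:fP}, the Hessian of $f\circ P$ in the interior of such a polyhedron is $H-H^2=0$. Thus, the graph of $f$ over $Y$ is a finite union of polyhedra. In particular, the convex set $Y$ is a finite union of polyhedra and, hence, a polyhedron. The function $f$ is piecewise affine and continuously differentiable on $Y$, so it is affine there.
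\end{proof}

\subsection{Generic linear lower level problems}

We now drop \textbf{(A)}. The sets $\Gamma(x)$ may be unbounded, change their combinatorial type, or become empty. In this setting, even affine data do not guarantee partial calmness.

\begin{example}\label{ex:shared}
	Let $X:=[0,\infty)$, $F(x,y):=-y$, and consider $\min_y\{xy\,|\,0\leq y\leq x\}$. Then $S\equiv\{0\}$ on $X$, so the origin solves \eqref{eq:BPP}. However, $F(t,t)+\kappa\psi(t,t)=-t+\kappa t^2<0$ for small $t>0$.
\end{example}

Such behavior is exceptional. For $\omega=(\tilde c,\tilde B,\tilde b)\in\R^m\times\R^{p\times m}\times\R^p$, let (BPP$^\omega$) denote \eqref{eq:BPP} with the lower level data $c(\cdot)+\tilde c$, $B(\cdot)+\tilde B$, and $b(\cdot)+\tilde b$.

\begin{theorem}\label{thm:generic}
	Let $c$, $B$, $b$, and the functions $G_i$ be of class $C^\infty$. Then almost every $\omega$ has the following property: for each $F$ of class $C^{1,1}$, problem \textup{(BPP$^\omega$)} is partially calm at all its local minimizers.
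\end{theorem}
\begin{proof}
	We write $c^\omega$ and $h^\omega$ for the perturbed data. For $\lambda=(\lambda_0,\ldots,\lambda_p)\in\R^{1+p}$, set
	\[
		\Xi^\omega(x,y,\lambda):=\lambda_0c^\omega(x)+\sum_{i=1}^p\lambda_i\nabla_yh_i^\omega(x,y).
	\]
	We will apply Proposition~\ref{prop:gap} to the set $Z$ of all $(x,y,\lambda)$ with
	\begin{equation}\label{eq:FJ}
		\begin{gathered}
			x\in X,\qquad h_i^\omega(x,y)\leq0\ (i\in I),\qquad h_i^\omega(x,y)=0\ (i\in J),\\
			\lambda_i\geq0\ (i\in\{0\}\cup I),\qquad\norm\lambda^2=1,\qquad\Xi^\omega(x,y,\lambda)=0,
		\end{gathered}
	\end{equation}
	and to $\pi:=-\sum_{i\in I}\lambda_ih_i^\omega$. The zeros of $\pi$ in $Z$ are the normalized Fritz--John points of the lower level problem.

	\emph{Step 1: choice of $\omega$.} Fix a stratum $X_K^\circ$ and sets $A\subset I$ and $A'\subset\{0\}\cup I$. Let $\Sigma$ be the unit sphere of the subspace $\{\lambda\,|\,\lambda_i=0\ (i\in A')\}$. Consider the map
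	\[
		(x,y,\lambda,\omega)\mapsto\bigl(\Xi^\omega(x,y,\lambda),(h_i^\omega(x,y))_{i\in A\cup J}\bigr)
	\]
	for $(x,y,\lambda)\in X_K^\circ\times\R^m\times\Sigma$. It is affine and surjective in $\omega$. Indeed, since $\lambda\neq0$, the first block can be given any value by means of $\tilde c$ or one row of $\tilde B$. The second block can then be adjusted by $\tilde b$, which does not enter the first.

	By the parametric transversality theorem, see \cite[Chapter~2]{GP}, zero is a regular value of the map with $\omega$ frozen, for almost every $\omega$. Fix $\omega$ such that this holds for all of the finitely many triples $(K,A,A')$. At each point of $Z$, we then have the following property.
	\begin{itemize}
		\item[$(*)$] The gradients of the active constraints in \eqref{eq:FJ} other than those of $X$ are linearly independent modulo the span of the active gradients of $X$.
	\end{itemize}
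	Here, equations count as active. From now on, $\cF$ and $\psi$ refer to (BPP$^\omega$).

	\emph{Step 2: the hypotheses of Proposition~\ref{prop:gap}.} Fix a zero of $\pi$ in $Z$. By Section~\ref{sec:CQ}, the independence in $(*)$ persists nearby. As $X$ satisfies RCRCQ, so does \eqref{eq:FJ}, and the facial error bound condition follows.

	Let $I_0\subset I$ contain the indices with $\lambda_i=h_i^\omega=0$ at this point, and let $d\in\cL_\varnothing$. By $(*)$, there is a vector $d^1$ which has the same $\lambda_i$-components as $d$ for $i\in I_0$ and is orthogonal to all other active gradients. Both $d^1$ and $d-d^1$ belong to $\cL_\varnothing$. Moreover, $d^1$ is orthogonal to $\nabla h_i^\omega$ for $i\in I_0$, and the $\lambda_i$-components of $d-d^1$ vanish for $i\in I_0$. Hence, $q(d^1)=q(d-d^1)=0$, and \textbf{(G)} holds.

	\emph{Step 3: each zero $(x,y,\lambda)\in Z$ of $\pi$ satisfies $(x,y)\in\cl\cF$.} If $\lambda_0>0$, the Karush--Kuhn--Tucker conditions give $(x,y)\in\cF$. Let $\lambda_0=0$. By $(*)$ and the implicit function theorem on the stratum of $X$ through $x$, there is a curve starting at $(x,y,\lambda)$ along which $\lambda_0$ becomes positive while all other active constraints stay active. Its initial part consists of zeros of $\pi$ in $Z$, and the claim follows.

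	\emph{Step 4: partial calmness.} Let $\bar z$ be a local minimizer of (BPP$^\omega$) and suppose that \eqref{eq:fail} holds. Then $\psi(z^k)$ is finite and tends to zero. Linear programming duality yields $\mu^k\in\R^p$ with $\mu_i^k\geq0$ for $i\in I$ and
	\[
		\Xi^\omega\bigl(z^k,(1,\mu^k)\bigr)=0,\qquad\psi(z^k)=-\sum_{i\in I}\mu_i^kh_i^\omega(z^k).
	\]
	For $\lambda^k:=(1,\mu^k)/\norm{(1,\mu^k)}$, we obtain $(z^k,\lambda^k)\in Z$ and $\pi(z^k,\lambda^k)\leq\psi(z^k)$. Along a subsequence, $\lambda^k\to\bar\lambda$, and $(\bar z,\bar\lambda)\in Z$ is a zero of $\pi$. By Step~3 and continuity of $F$, this point minimizes $F$ locally among the zeros of $\pi$ in $Z$. Proposition~\ref{prop:gap}\,(b) gives $\kappa>0$ with
	\[
		F(\bar z)\leq F(z^k)+\kappa\,\pi(z^k,\lambda^k)\leq F(z^k)+\kappa\,\psi(z^k)
	\]
	for large $k$ in the subsequence. This contradicts \eqref{eq:fail}.
\end{proof}

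Theorem~\ref{thm:generic} cannot be obtained from R-regularity of $S$. After any small perturbation $\omega$ of Example~\ref{ex:holder}, the lower level solution still jumps between the endpoints of an interval. Thus, \eqref{eq:R} fails for an open set of perturbations.

\section{Conclusions}\label{sec:concl}

For linear lower level problems with a bounded feasible set which is fixed or nondegenerate, partial calmness for all smooth objectives is equivalent to finitely many error bounds for critical regions. These can be verified with RCPLD in the upper level variable and allow for jumps of the lower level solution. They are automatic for bilinear models with fixed polyhedral constraints, so results for such models which assume partial calmness apply whenever the upper level objective is of class $C^{1,1}$.

If the combinatorial type of $\Gamma(x)$ changes with $x$, we have shown that partial calmness is generic, but we have not characterized it. Such a characterization would have to cover both inverse R-regularity and the case of constant $c$ and $B$, where \eqref{eq:R} holds for arbitrary right-hand sides.

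\end{document}
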